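# On necessary and sufficient conditions for the global convergence of three classes of non-safeguarded augmented Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [E. G. Birgin, G. Haeser, N. Maculan and L. Mallma Ramirez, *On the global convergence of a general class of augmented Lagrangian methods*, 2024], non-safeguarded methods are shown to find KKT points of nonconvex problems if their primal sequence converges and a constraint qualification holds at the limit. We drop the convergence assumption and determine, for three standard classes of multiplier updates, exactly which methods are globally convergent. Here this means that, with the usual penalty rule, every positive KKT tolerance is met on every problem with a smooth objective, convex constraints with a Slater point, and a compact box.

For the updates $\mu\leftarrow\mu h(\rho g(x))$, the answer is an integral condition that compares the growth of $h$ at $+\infty$ with its decay at $-\infty$. The exponential and log-sigmoid methods violate it. Some real-analytic functions satisfy it, and their guarantee extends to nonconvex constraints under strong quasinormality. A shifted (Bregman) update is globally convergent exactly when it can return a zero multiplier, as the Powell-Hestenes-Rockafellar update does. No update $\mu\leftarrow\mu h(\rho\mu g(x))$ is globally convergent. For the hyperbolic method, given the initial multipliers and a positive lower bound on the penalty parameters, we exhibit a quadratic program in four variables with a unique, nondegenerate KKT point on which no limit point is feasible, whichever local minimizers of the subproblems are computed.

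**Key words:** Nonconvex optimization, augmented Lagrangian methods, multiplicative updates, global convergence, counterexamples.

**AMS subject classifications:** 90C30, 90C26, 65K05.

## 1 Introduction

For nonconvex problems, the global convergence theory of augmented Lagrangians is mostly a theory of safeguarded methods. Algencan [1, 6], which is built on the Powell-Hestenes-Rockafellar (PHR) function, confines the multipliers that enter the subproblems to a compact set. Safeguards also support the analysis of the 65 methods compared in [3], of the exponential method in [7] and, in an adaptive form, of the recent method in [4]. The classical methods pass the multipliers on unchanged. They have an extensive theory for convex problems [8, 15, 16], but much less is known without convexity. Kanzow and Steck [9] showed that the classical PHR method may have non-stationary limit points. Positive results such as those in [11, 17] concern global optimization and use further assumptions or modified updates.

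In [5], the PHR, hyperbolic, exponential and log-sigmoid methods were analyzed without safeguards in a single framework. Each of them finds a KKT point if its whole primal sequence converges to a point that satisfies strong quasinormality. An earlier study of the hyperbolic method [12] assumed instead that the adaptively chosen penalty parameter stays bounded. Both assumptions concern the outcome of the run. Moreover, the theory in [5] does not distinguish between these functions, although the experiments in [3, 5] clearly favor PHR. This leaves open which methods are reliable when nothing is assumed about their iterates.

We answer this question for three classes of updates, which contain all the functions analyzed in [5]. The penalty parameter is multiplied by a fixed factor when progress stalls, and a compact box is kept in the subproblems. We call an update globally convergent if it meets every positive KKT tolerance whenever the constraints are convex and have a Slater point in the box. The objective is an arbitrary continuously differentiable function.

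The main result concerns the updates $\mu\leftarrow\mu h(\rho g(x))$, where $h$ is continuous and increasing with $h(0)=1$ and $h(-\infty)=0$. Such an update is globally convergent if and only if

$$\limsup_{S\to\infty}\ \frac{\int_1^{S}\log h(s)\,\frac{ds}{s}}{\int_1^{\kappa S}|\log h(-s)|\,\frac{ds}{s}}=+\infty\quad\text{for every }\kappa\ge1. \tag{1}$$

The reason is as follows. While a constraint is inactive, its multiplier decays and its penalty term fades, so the constraint can later be violated almost for free. That small multipliers weaken such penalty terms is a classical observation (see, for example, [2, 16]). With a nonconvex objective, however, the constraints can take turns: while one multiplier recovers, the others decay. Condition (1) says exactly when recovery is fast enough to stop this from going on forever.

Both directions hold in a stronger form. If (1) holds, the constraints may be nonconvex, as long as the limit points satisfy the constraint qualification of [5]. If (1) fails, then for every choice of the algorithmic parameters there is a quadratic program with a unique, nondegenerate KKT point on which every iterate violates some constraint by more than one. This happens with every solver that returns local minimizers of the subproblems, so neither warm starts nor global minimization help. The exponential and log-sigmoid functions do not satisfy (1), but the exponential of the hyperbolic penalty function does.

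We also classify the shifted updates, which include PHR, and the updates $\mu\leftarrow\mu h(\rho\mu g(x))$, which include the hyperbolic method. The hyperbolic method fails in a strong sense: no rule that keeps the penalty parameters above a given positive bound can repair it. The examples do not contradict [5], because their primal sequences do not converge.

Section 2 describes the algorithm, states the classification and constructs the test problems. The three classes are treated in Section 3. Section 4 contains conclusions and the questions left open.

**Notation.** We write $N_\Omega(x)$ for the normal cone of a box $\Omega$ at $x$, and $t_+=\max\{0,t\}$, componentwise for vectors. Distances and unlabeled norms are Euclidean.

## 2 A general non-safeguarded algorithm

We study the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ g(x)\le0,\ x\in\Omega, \tag{2}$$

where $f\colon\mathbb R^n\to\mathbb R$ and $g\colon\mathbb R^n\to\mathbb R^p$ are continuously differentiable and $\Omega$ is a compact box. Let $L(x;\mu):=f(x)+\mu^Tg(x)$. A pair $(x,\mu)$ is a KKT pair if $x$ is feasible, $\mu\ge0$, $\mu_ig_i(x)=0$ for all $i$, and $-\nabla L(x;\mu)\in N_\Omega(x)$.

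A scalar update formula $\phi(t,\mu,\rho)\ge0$, continuous in $t$, defines the augmented Lagrangian

$$\mathcal L(x;\mu,\rho):=f(x)+\sum_{i=1}^p\int_0^{g_i(x)}\phi(t,\mu_i,\rho)\,dt .$$

Its gradient equals the gradient of $L$ at the updated multipliers $\phi(g_i(x),\mu_i,\rho)$. Our updates are built from functions of the following two kinds.

**Assumption A1** *The function $h\colon\mathbb R\to(0,\infty)$ is continuous and strictly increasing, $h(0)=1$, and $h(s)\to0$ as $s\to-\infty$.*

**Assumption A2** *The function $H\colon\mathbb R\to[0,\infty)$ is continuous and tends to $0$ at $-\infty$ and to $+\infty$ at $+\infty$. For some $y_*\in[-\infty,\infty)$, it vanishes for $y\le y_*$ and is strictly increasing for $y>y_*$. If $y_*$ is finite, we set $H^{-1}(0):=y_*$.*

The three classes are

$$\phi(t,\mu,\rho)=\mu\,h(\rho t)\qquad\text{(multiplicative)}, \tag{3}$$

$$\phi(t,\mu,\rho)=H\big(H^{-1}(\mu)+\rho t\big)\qquad\text{(shifted)}, \tag{4}$$

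$$\phi(t,\mu,\rho)=\mu\,h(\rho\mu t)\qquad\text{(hyperbolic type)}. \tag{5}$$

Assumptions A1 and A2 are in force throughout. Class (3) contains the exponential method, $h(s)=e^s$, and the log-sigmoid method [14], $h(s)=2/(1+e^{-s})$. Class (4) consists of Bregman multiplier updates [8]. It contains PHR, $H(y)=y_+$, and again the exponential method, $H(y)=e^y$. Class (5) contains the hyperbolic method [5, 18], $h(s)=1+s/\sqrt{1+s^2}$.

The following is the non-safeguarded algorithm of [5], with the penalty rule suggested there and with the box kept in the subproblems.

**Algorithm 2.1:** *Non-safeguarded augmented Lagrangian algorithm.*

**Step 0.** (Data) Choose $\mu^0>0$, $\rho_1>0$, $\tau\in(0,1)$, $\gamma>1$ and tolerances $\varepsilon_k\ge0$ with $\varepsilon_k\to0$. Let $k=1$.

**Step 1.** (Subproblem) Find $x^k\in\Omega$ with $\operatorname{dist}\big(-\nabla\mathcal L(x^k;\mu^{k-1},\rho_k),N_\Omega(x^k)\big)\le\varepsilon_k$.

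**Step 2.** (Multipliers) Let $\mu_i^k:=\phi(g_i(x^k),\mu_i^{k-1},\rho_k)$ for $i=1,\dots,p$.

**Step 3.** (Penalty parameter) Let $V_k:=\|g(x^k)_+\|_\infty$, $C_k:=\max_i|\mu_i^kg_i(x^k)|$ and $E_k:=\max\{V_k,C_k\}$. Take $\rho_{k+1}=\rho_k$ if $k=1$ or $E_k\le\tau E_{k-1}$, and $\rho_{k+1}=\gamma\rho_k$ otherwise.

**Step 4.** (Repeat) Increase $k$ by one and return to Step 1.

Steps 1 and 2 give

$$\operatorname{dist}\big(-\nabla L(x^k;\mu^k),N_\Omega(x^k)\big)\le\varepsilon_k . \tag{6}$$

Step 3 gives, for $j\ge1$ and $r\ge0$,

$$\rho_j=\rho_{j+1}=\dots=\rho_{j+r+1}\quad\Longrightarrow\quad E_{j+r}\le\tau^rE_j . \tag{7}$$

In particular, $\rho_k\to\infty$ or $E_k\to0$.

**Definition 2.1** *A run of Algorithm 2.1 succeeds if $\liminf_k E_k=0$. An update is globally convergent if every run succeeds on every problem (2) whose constraints $g_i$ are convex and satisfy $g(\hat x)<0$ for some $\hat x\in\Omega$.*

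By (6), a run succeeds exactly when, for each positive tolerance, some iterate satisfies stationarity, feasibility and complementarity within that tolerance. We can now state the classification.

**Theorem 2.1** *In the sense of Definition 2.1:*

*(a) the update (3) is globally convergent if and only if $h$ satisfies (1);*

*(b) the update (4) is globally convergent if and only if $y_*$ is finite;*

*(c) no update (5) is globally convergent.*

Item (a) follows from Theorems 3.1 and 3.2, item (b) from Theorem 3.4, and item (c) from Theorem 3.5. The positive half of (a) will be proved under the constraint qualification of [5], which we adapt to the box.

**Definition 2.2** *A point $x\in\Omega$, feasible or not, satisfies strong quasinormality if there is no $\alpha\ge0$, $\alpha\ne0$, such that $-\sum_i\alpha_i\nabla g_i(x)\in N_\Omega(x)$ and each $g_i$ with $\alpha_i>0$ takes positive values in every neighborhood of $x$ in $\mathbb R^n$.*

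For the problems in Definition 2.1, this holds at every $x\in\Omega$. Indeed, if such an $\alpha$ existed, then $\alpha_i>0$ would give $g_i(x)\ge0$, and so $\nabla g_i(x)^T(\hat x-x)\le g_i(\hat x)-g_i(x)<0$. This contradicts $-\sum_i\alpha_i\nabla g_i(x)\in N_\Omega(x)$.

Step 1 allows any stationary point, and a failure caused by an artificial choice among them would say little about the method. We therefore prove the negative results for whole classes of solvers.

**Definition 2.3** *A run is of second order if the following holds for all $k$ and $l$: whenever $x^k_l$ lies strictly between its bounds and $\partial^2\mathcal L(x^k;\mu^{k-1},\rho_k)/\partial x_l^2$ exists, this derivative is at least $-\varepsilon_k$.*

Every run whose iterates are local or global minimizers of the subproblems over $\Omega$ is of second order.

The negative parts of Theorem 2.1 use a single family of quadratic programs. Given an integer $p\ge2$ and numbers $R\ge2$ and $M>0$, put $\lambda:=4pR$. For $x=(u,w)\in\mathbb R^p\times\mathbb R^p$, let

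$$F(u,w):=\sum_{i=1}^p\Big[-u_i+\lambda w_i\big(\tfrac32-u_i\big)-\tfrac12w_i^2\Big]+\sum_{i=1}^p\sum_{j\ne i}(2u_i+\lambda w_i)w_j .$$

Problem $Q(p,R,M)$ is

$$\text{Minimize } M\,F(u,w)\ \text{ subject to }\ g(u,w):=u\le0,\quad (u,w)\in\Omega:=[-R,2]^p\times[0,1]^p .$$

Write $W_i:=\sum_{j\ne i}w_j$ and $U_i:=\sum_{j\ne i}u_j$. Then

$$\frac{\partial F}{\partial u_i}=-1-\lambda w_i+2W_i,\qquad \frac{\partial F}{\partial w_i}=\lambda\big(\tfrac32-u_i+2W_i\big)+2U_i-w_i,\qquad \frac{\partial^2F}{\partial w_i^2}=-1. \tag{8}$$

On $\Omega$ we have $|2U_i-w_i|\le2(p-1)R+1\le\lambda/2-3$. Hence

$$\lambda(1-u_i+2W_i)+3\ \le\ \frac{\partial F}{\partial w_i}\ \le\ \lambda(2-u_i+2W_i)-3. \tag{9}$$

At feasible points (9) gives $\partial F/\partial w_i>0$, so a KKT point has $w=0$. Then $\partial F/\partial u_i=-1$, which forces $u_i=0$ and $\mu_i=M$. Thus the origin is the only KKT point, and it is the global minimizer. It is a nondegenerate vertex: its $2p$ active constraints have linearly independent gradients and positive multipliers. The constraints are linear and have a Slater point, so Definition 2.1 applies to $Q(p,R,M)$.

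The next lemma holds for any update and any penalty parameters.

**Lemma 2.1** *Let $x^k=(u^k,w^k)$ be an iterate of a second-order run on $Q(p,R,M)$, with $\varepsilon_k\le M/2$. Then exactly one of the following holds.*

*(I) $w^k=0$, and $u_i^k<2$ and $\mu_i^k\ge M/2$ for all $i$.*

*(II) For some $i$, $w^k$ is the $i$th unit vector, $1<u_i^k\le2$, $\mu_i^k\le M(\lambda+2)$, and $u_j^k=-R$ for all $j\ne i$.*

**Proof:** The penalty terms do not depend on $w$, so $\partial^2\mathcal L/\partial w_i^2=-M<-\varepsilon_k$. Therefore $w^k\in\{0,1\}^p$. By (6), each partial derivative of $L(\cdot\,;\mu^k)/M$ at $x^k$ is at most $1/2$ unless the variable is at its lower bound, and at least $-1/2$ unless it is at its upper bound.

Suppose that $w^k=0$. Then $\partial F/\partial w_i\ge-1/2$, and the upper bound in (9) gives $u_i^k<2$. Hence $-1+\mu_i^k/M\ge-1/2$, and (I) holds.

Suppose that $w_i^k=1$. Then $\partial F/\partial w_i\le1/2$, and the lower bound in (9) gives $u_i^k>1+2W_i$. Since $u_i^k\le2$ and $W_i$ is a nonnegative integer, $W_i=0$ and $u_i^k>1$. In particular, $u_i^k$ is not at its lower bound, so $-1-\lambda+\mu_i^k/M\le1/2$. For $j\ne i$, the derivative of $L/M$ with respect to $u_j$ is $1+\mu_j^k/M>1/2$, so $u_j^k=-R$. This is (II). □

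We refer to iterations of type (I) and of type (II). An iteration of type (II) has $V_k>1$, so a run fails if its smallest multiplier stays below $M/2$.

The lemma is stable under perturbations. If $\varepsilon_k\le M/4$, its proof applies to every $C^2$ objective whose first and second partial derivatives differ from those of $MF$ by at most $M/4$ on $\Omega$. Consequently, Theorems 3.2, 3.4(b) and 3.6(a) below hold for an open set of objectives.

## 3 Particular classes of updates

### 3.1 Multiplicative updates

Consider the update (3). For $s\ge0$ and $S\ge1$, define

$$a(s):=\log h(s),\quad b(s):=-\log h(-s),\quad A(S):=\int_1^Sa(s)\frac{ds}s,\quad B(S):=\int_1^Sb(s)\frac{ds}s .$$

These functions are nonnegative and nondecreasing, and $B(S)\to\infty$. Condition (1) reads $\limsup_{S\to\infty}A(S)/B(\kappa S)=\infty$ for all $\kappa\ge1$. Both directions of the proof follow the quantity

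$$D_k:=\sum_{i=1}^p\log\mu_i^k=D_{k-1}+\sum_{i=1}^p\log h(\rho_kg_i(x^k)).$$

We first bound the multipliers from above. As in [5], we use the fact that a multiplier increases only when its constraint is violated. By looking only at the iterations where the norm reaches a new maximum, we avoid assuming that $\{x^k\}$ converges.

**Lemma 3.1** *Let $\{(x^k,\mu^k)\}$ be generated by Steps 1 and 2 with the update (3) and any positive penalty parameters. Assume that $\rho_k\to\infty$ or $C_k\to0$, and that all limit points of $\{x^k\}$ satisfy strong quasinormality. Then $\bar m:=\sup_{k\ge0}\|\mu^k\|_\infty$ is finite and $C_k\le\bar mV_k+o(1)$.*

**Proof:** Suppose that $\bar m=\infty$. Then $\|\mu^k\|_\infty>\max_{j<k}\|\mu^j\|_\infty$ for infinitely many $k$, and $\|\mu^k\|_\infty\to\infty$ along these indices. Pass to a subsequence of them on which $x^k\to x^*$, $\mu^k/\|\mu^k\|_\infty\to\alpha$, and $\mu_l^k=\|\mu^k\|_\infty$ for a fixed $l$. Then $\alpha_l=1$. Also $\mu_l^k>\mu_l^{k-1}$, so $g_l(x^k)>0$. Dividing (6) by $\|\mu^k\|_\infty$ and taking limits gives

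$$-\sum_i\alpha_i\nabla g_i(x^*)\in N_\Omega(x^*).$$

If $g_i(x^*)<0$, then $\alpha_i=0$. This is clear when $C_k\to0$. When $\rho_k\to\infty$, it follows from $\mu_i^k/\|\mu^k\|_\infty\le h(\rho_kg_i(x^k))\to0$.

If $\alpha_i>0$ and $g_i\le0$ near $x^*$, then $g_i(x^*)=0$ is a local maximum, so $\nabla g_i(x^*)=0$. We may replace all such $\alpha_i$ by zero without changing the sum. The index $l$ is not among them, so the resulting vector contradicts strong quasinormality. Hence $\bar m<\infty$.

The last claim is trivial if $C_k\to0$, so assume that $\rho_k\to\infty$. Let $G$ bound all $|g_i|$ on $\Omega$, and fix $\delta>0$. The product $|\mu_i^kg_i(x^k)|$ is at most $\bar mV_k$ if $g_i(x^k)\ge0$, at most $\bar m\delta$ if $-\delta\le g_i(x^k)<0$, and at most $\bar mG\,h(-\delta\rho_k)$ otherwise. The last bound tends to zero, and $\delta$ is arbitrary. □

**Lemma 3.2** *Let $\psi\colon(0,\infty)\to[0,\infty)$ be nondecreasing and let $d>0$. Suppose that $\rho_{j+1}\in\{\rho_j,\gamma\rho_j\}$ for all $j$, and that no value occurs more than $\ell$ times among $\rho_m,\dots,\rho_k$. Then*

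$$\int_{d\rho_m/\gamma}^{d\rho_k}\psi(s)\frac{ds}s\ \le\ (\log\gamma)\sum_{j=m}^k\psi(d\rho_j)\ \le\ \ell\int_{d\rho_m}^{\gamma d\rho_k}\psi(s)\frac{ds}s .$$

**Proof:** For $r>0$ we have $\int_{r/\gamma}^r\psi(s)\,ds/s\le\psi(r)\log\gamma\le\int_r^{\gamma r}\psi(s)\,ds/s$. Add these inequalities over the distinct values $r=d\rho_j$. □

**Theorem 3.1** *Suppose that $h$ satisfies (1). Consider a run of Algorithm 2.1 with the update (3) on problem (2), where $f$ and $g$ need not be convex. If all limit points of $\{x^k\}$ satisfy strong quasinormality, then $\{\mu^k\}$ is bounded, the run succeeds, and some limit point of $\{(x^k,\mu^k)\}$ is a KKT pair.*

**Proof:** Since $\rho_k\to\infty$ or $E_k\to0$, Lemma 3.1 applies. Thus $\{\mu^k\}$ and $\{E_k\}$ are bounded, and $\{D_k\}$ is bounded above. It suffices to prove that the run succeeds, because a KKT pair is then obtained from (6) along a subsequence with $E_k\to0$.

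Suppose that $\liminf_kE_k>0$. Then $\rho_k\to\infty$, and $\liminf_kV_k>0$ by Lemma 3.1. Choose $\delta>0$ and $m$ such that $V_k\ge\delta$ and $\delta\rho_k\ge\gamma$ for all $k\ge m$. For these indices $E_k$ lies between two positive constants. By (7), there is an $\ell$ such that no value occurs more than $\ell$ times in $\{\rho_k\}_{k\ge m}$.

Let $G\ge\delta$ bound all $|g_i|$ on $\Omega$. At each iteration $k\ge m$, one constraint value is at least $\delta$ and the others are at least $-G$. Hence

$$D_k-D_{k-1}\ge a(\delta\rho_k)-p\,b(G\rho_k).$$

Summing and using Lemma 3.2, we obtain

$$(D_k-D_{m-1})\log\gamma\ \ge\ A(\delta\rho_k)-A(\delta\rho_m/\gamma)-p\ell\,B(\gamma G\rho_k).$$

So there is a constant $K$ such that $A(\delta\rho_k)\le p\ell\,B(\gamma G\rho_k)+K$ for all $k\ge m$.

Given $S>\delta\rho_m$, take the first $k$ with $\delta\rho_k\ge S$. Then $\rho_k\le\gamma S/\delta$, and therefore

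$$A(S)\le p\ell\,B(\kappa S)+K,\qquad\text{where }\kappa:=\gamma^2G/\delta .$$

Since $B(\kappa S)\to\infty$, this contradicts (1). □

The converse holds for every second-order run and every fixed choice of parameters.

**Theorem 3.2** *Suppose that $h$ does not satisfy (1). Fix $\rho_1$, $\tau$, $\gamma$ and a number $m_0>0$. There exist $p$, $R$ and $M$ such that every second-order run of Algorithm 2.1 on $Q(p,R,M)$ with these parameters, the update (3), $\|\mu^0\|_\infty\le m_0$ and $\sup_k\varepsilon_k\le m_0$ has $V_k>1$ for all $k$.*

**Proof:** Since (1) fails, there are $\kappa_0,K,S_0\ge1$ such that $A(S)\le KB(\kappa_0S)$ for $S\ge S_0$. Take $\kappa\ge\max\{\kappa_0,K\}$ so large that $\kappa B(\kappa)\ge A(S_0)$. Then

$$A(S)\le\kappa B(\kappa S)\quad\text{for all }S\ge1 .$$

We choose $R$, $M$ and $p$ in this order. Let

$$d:=\max\{2,1/\rho_1\},\qquad\Lambda:=\gamma^{4\kappa},\qquad R:=\kappa d\Lambda\gamma,\qquad\beta(\rho):=\frac{B(R\rho/\gamma)}{\log\gamma}.$$

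For $\rho\ge\rho_1$ we have $d\rho\ge1$ and

$$A(d\Lambda\rho)\le\kappa\,\beta(\rho)\log\gamma . \tag{10}$$

Next, let $M:=1+4m_0e^{\beta(\rho_1)}$. Finally, for an integer $p\ge2$, let

$$\lambda=4pR,\qquad\bar E:=RM(\lambda+2),\qquad\ell:=2+\frac{\log\bar E}{\log(1/\tau)}.$$

Since $R$ and $M$ do not depend on $p$, we have $\ell=O(\log p)$. We can therefore fix $p$ such that

$$\kappa\ell+1\le3p/4. \tag{11}$$

By Lemma 2.1, it is enough to show that no iteration is of type (I). Suppose that $k$ is the first such iteration. At each earlier iteration, the multiplier of the violated constraint is at most $M(\lambda+2)$ and all the other multipliers decrease. Thus $\|\mu^j\|_\infty\le M(\lambda+2)$ and $1<E_j\le\bar E$ for $1\le j<k$. By (7), no value occurs more than $\ell$ times among $\rho_1,\dots,\rho_{k-1}$.

Lemma 3.2 and (10), together with $\Lambda\ge\gamma$ and $\rho_{k-1}\ge\rho_k/\gamma$, give

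$$\sum_{j<k}a(2\rho_j)\le\frac{\ell\,A(d\Lambda\rho_k)}{\log\gamma}\le\kappa\ell\,\beta(\rho_k),\qquad\sum_{j<k}b(R\rho_j)\ge\beta(\rho_k)-\beta(\rho_1).$$

Both estimates are trivial if $k=1$. Since $a$ is nondecreasing, (10) also gives

$$a(2\rho_k)\le a(d\rho_k)\le\frac{A(d\Lambda\rho_k)}{\log\Lambda}\le\frac{\beta(\rho_k)}4 .$$

At each iteration $j<k$, one constraint value is at most $2$ and the other $p-1$ equal $-R$. At iteration $k$, all of them are at most $2$. Using (11), we conclude that

$$\begin{aligned}D_k&\le p\log m_0+\sum_{j<k}\big[a(2\rho_j)-(p-1)\,b(R\rho_j)\big]+p\,a(2\rho_k)\\&\le p\log m_0+(p-1)\beta(\rho_1)+\big(\kappa\ell+1-\tfrac34p\big)\beta(\rho_k)\\&\le p\big(\log m_0+\beta(\rho_1)\big)\ <\ p\log(M/2).\end{aligned}$$

But an iteration of type (I) has $D_k\ge p\log(M/2)$, a contradiction. □

Notice that, in these runs, the multipliers are bounded and $\rho_k\to\infty$, and still every limit point is infeasible. The primal sequence does not converge. If it did, the same constraint would be violated by more than one at all late iterations, and its multiplier would diverge.

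The exponential function has $A=B$, so it does not satisfy (1). Nor does any $h$ such that $h(s)\le s^q$ and $h(-s)\le s^{-r}$ for large $s$, with $q,r>0$. In that case $A(S)\le\frac q2\log^2S+O(1)$ and $B(S)\ge\frac r2\log^2S-O(1)$. This covers the log-sigmoid function, and also the quadratic-logarithmic function of [2] when it is used in the update (3).

On the other hand, take the exponential of the hyperbolic penalty,

$$\theta(s):=\exp\big(s+\sqrt{1+s^2}-1\big),\qquad h(s):=\theta'(s)=\Big(1+\frac s{\sqrt{1+s^2}}\Big)\theta(s). \tag{12}$$

Up to an additive constant, its augmented Lagrangian is $f(x)+\rho^{-1}\sum_i\mu_i\theta(\rho g_i(x))$. The function $h$ is real-analytic and satisfies A1. For $s\ge0$ we have $a(s)\ge s$ and $b(s)\le1+\log(2+2s^2)$, so $B(S)=O(\log^2S)$ as $S\to\infty$. Hence (12) satisfies

$$\lim_{S\to\infty}\frac{B(\kappa S)}{a(S)}=0\quad\text{for every }\kappa\ge1. \tag{13}$$

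Condition (13) implies (1), because $A(eS)\ge a(S)$. Unlike a modified barrier function [13], the function $\theta$ is finite everywhere, so the subproblems can be started at any point of the box.

Under (13), regular increases of the penalty parameter give a result for all limit points.

**Theorem 3.3** *Suppose that $h$ satisfies (13). Consider Algorithm 2.1 with the update (3) on problem (2), with Step 3 replaced by any rule such that $\rho_{k+1}\in\{\rho_k,\gamma\rho_k\}$ and no value is used more than $\ell$ times, for some fixed $\ell$. If all limit points of $\{x^k\}$ satisfy strong quasinormality, then $\{\mu^k\}$ is bounded, $E_k\to0$, and every limit point of $\{(x^k,\mu^k)\}$ is a KKT pair.*

**Proof:** Since $\rho_k\to\infty$, Lemma 3.1 applies, and it remains to show that $V_k\to0$. Otherwise there are $i$ and $\delta>0$ such that $g_i(x^k)\ge\delta$ for infinitely many $k$. Let $G\ge\delta$ bound $|g_i|$ on $\Omega$. By Lemma 3.2, there is a constant $K$ such that, for all large $k$ of this kind,

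$$\log\mu_i^k\ \ge\ \log\mu_i^0-\sum_{j<k}b(G\rho_j)+a(\delta\rho_k)\ \ge\ a(\delta\rho_k)-\frac{\ell\,B(\gamma G\rho_k)}{\log\gamma}-K .$$

By (13), the right-hand side tends to $+\infty$. This contradicts the boundedness of the multipliers. □

With Step 3 unchanged, no update (3) makes all limit points stationary on all problems, so the word "some" in Theorem 3.1 cannot be replaced by "every". To see this, take $f(x)=-x^2$, $g(x)=x$ and $\Omega=[-1,2]$, and solve the subproblems globally. The penalty term is increasing in $x$, so each iterate equals $-1$ or exceeds $1$. If $x^k=-1$ for all large $k$, then eventually $E_k=\mu^k=h(-\rho_k)E_{k-1}$. The test in Step 3 is then passed whenever $h(-\rho_k)\le\tau$, so $\{\rho_k\}$ is bounded and $\mu^k\to0$. But then $x=2$ is eventually better than $x=-1$ in the subproblem. Hence $x^k>1$ infinitely often.

### 3.2 Shifted updates and the Powell-Hestenes-Rockafellar method

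Consider the update (4), and write $y_i^k:=H^{-1}(\mu_i^k)$. Item (a) below uses a known idea: for the PHR update, a Slater point bounds the multipliers even when the objective is nonconvex [10].

**Theorem 3.4** *Consider Algorithm 2.1 with the update (4).*

*(a) Suppose that $y_*$ is finite, the functions $g_i$ are convex, and $g(\hat x)<0$ for some $\hat x\in\Omega$. Then $\{\mu^k\}$ is bounded, $E_k\to0$, and every limit point of $\{(x^k,\mu^k)\}$ is a KKT pair.*

*(b) Suppose that $y_*=-\infty$. Given $\rho_1$, $\gamma$ and $m_0>0$, let $R:=2+4\gamma$ and $M:=4H(H^{-1}(m_0)+2\rho_1)$. Then every second-order run on $Q(2,R,M)$ with $\|\mu^0\|_\infty\le m_0$ and $\sup_k\varepsilon_k\le m_0$ has $V_k>1$ for all $k$. This remains true if Step 3 is replaced by any rule with $0<\rho_{k+1}\le\gamma\rho_k$.*

**Proof:** (a) Translating $H$ does not change the update, so assume that $y_*=0$. Then $y^k=(y^{k-1}+\rho_kg(x^k))_+$. The function $\Psi(y):=\sum_i\int_0^{y_i}H(s)\,ds$ is convex and has bounded sublevel sets in $\mathbb R^p_+$. Since $\mu_i^k=0$ when $y_i^k=0$, we have

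$$\Psi(y^k)-\Psi(y^{k-1})\le(\mu^k)^T(y^k-y^{k-1})=\rho_k(\mu^k)^Tg(x^k).$$

By (6) and the compactness of $\Omega$, there is $K>0$ such that $\sum_i\mu_i^k\nabla g_i(x^k)^T(\hat x-x^k)\ge-K$ for all $k$. With $\sigma:=-\max_ig_i(\hat x)>0$, convexity gives

$$(\mu^k)^Tg(x^k)\le K-\sigma\|\mu^k\|_1 .$$

Thus, at each iteration, $\|\mu^k\|_1\le K/\sigma$ or $\Psi(y^k)\le\Psi(y^{k-1})$. It follows that $\{\Psi(y^k)\}$ is bounded, so $0\le y_i^k\le Y$ for some $Y$ and all $i$ and $k$.

Now $\rho_kg_i(x^k)\le y_i^k\le Y$. If $\mu_i^k>0$, then also $\rho_k|g_i(x^k)|=|y_i^k-y_i^{k-1}|\le Y$. Hence $E_k\le\max\{1,H(Y)\}\,Y/\rho_k$. Since $\rho_k\to\infty$ or $E_k\to0$, we get $E_k\to0$ in both cases. The last claim follows from (6).

(b) Here $y^k=y^{k-1}+\rho_ku^k$, and Lemma 2.1 applies because $M>4m_0$. Suppose that $k$ is the first iteration of type (I). Each earlier iteration has $u_1^j+u_2^j\le2-R=-4\gamma$. Hence

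$$y_1^k+y_2^k\le2H^{-1}(m_0)-4\gamma\sum_{j<k}\rho_j+4\rho_k\le2H^{-1}(m_0)+4\rho_1,$$

where we used $\rho_k\le\gamma\rho_{k-1}$ if $k\ge2$. So $\min_i\mu_i^k\le H(H^{-1}(m_0)+2\rho_1)=M/4$, which contradicts (I). □

In particular, the PHR iterates converge to the solution of every problem $Q(p,R,M)$, for all initial data and all choices in Step 1. The exponential method already fails on one of these problems with two constraints, both with Step 3 and with a constant penalty parameter. Notice also that a real-analytic $H$ has $y_*=-\infty$. Thus class (4), unlike class (3), contains no globally convergent method with an analytic penalty function.

### 3.3 Updates of hyperbolic type

For the update (5), no growth of $h$ is sufficient.

**Theorem 3.5** *Fix $h$, $\rho_1$, $\gamma$ and $m_0>0$. There exist $R$ and $M$ such that every run of Algorithm 2.1 on $Q(2,R,M)$ with the update (5), $\|\mu^0\|_\infty\le m_0$ and globally solved subproblems has $V_k=2$ for all $k$.*

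**Proof:** Let $\eta:=\rho_1m_0$ and $\eta':=\gamma\eta\,h(2\eta)>\eta$. Choose $R\ge2$ such that $\gamma\eta'h(-R\eta/\gamma)\le\eta$. Considering the cases $s\le\eta/\gamma$ and $s>\eta/\gamma$ separately, we see that

$$\gamma s\,h(-Rs)\le\eta\quad\text{for all }s\in[0,\eta']. \tag{14}$$

Choose $M>2\eta'h(2\eta')/\rho_1$, and put $s_i^k:=\rho_k\mu_i^{k-1}$. We show by induction that $\min_is_i^k\le\eta$ and $\max_is_i^k\le\eta'$. This is true for $k=1$.

Assume that it holds for $k$. Then $\mu_i^k\le\eta'h(2\eta')/\rho_1<M/2$ for $i=1,2$. Since (6) holds with $\varepsilon_k=0$, Lemma 2.1 shows that iteration $k$ is of type (II). For its violated constraint $i$, we have $\partial L/\partial u_i=\mu_i^k-M(1+\lambda)<0$, so $u_i^k=2$. Thus $V_k=2$, and $x^k$ is one of the vertices $v^1=(2,-R,1,0)$ and $v^2=(-R,2,0,1)$.

The objective has the same value at both vertices, so

$$\mathcal L(v^1;\mu^{k-1},\rho_k)-\mathcal L(v^2;\mu^{k-1},\rho_k)=\frac{J(s_1^k)-J(s_2^k)}{\rho_k},\qquad J(s):=\int_{-Rs}^{2s}h(t)\,dt .$$

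Since $J$ is strictly increasing and $x^k$ is a global minimizer, the violated constraint $i$ has $s_i^k=\min\{s_1^k,s_2^k\}\le\eta$. Hence $s_i^{k+1}\le\gamma\eta\,h(2\eta)=\eta'$. For the other index $j$, (14) gives $s_j^{k+1}\le\gamma s_j^kh(-Rs_j^k)\le\eta$. This completes the induction. □

For the hyperbolic function itself, the failure requires neither global minimization nor a particular penalty rule.

**Theorem 3.6** *Let $M>0$. Consider Algorithm 2.1 on $Q(2,2,M)$ with the update (5) and $h(s)=1+s/\sqrt{1+s^2}$, with Step 3 replaced by any rule such that $\rho_k\ge1/M$ for all $k$.*

*(a) Every second-order run with $\min_i\mu_i^0\le M/4$ and $\sup_k\varepsilon_k\le M/4$ has $V_k>1$ for all $k$.*

*(b) For every $\mu^0>0$, every run with globally solved subproblems has $V_k>1$ for all $k\ge2$.*

**Proof:** For $r>0$,

$$h(-r)=\frac1{\sqrt{1+r^2}\,\big(\sqrt{1+r^2}+r\big)}\le\frac1{1+r^2}\le\frac1{2r}.$$

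Hence, whatever the value of $\mu_j^{k-1}$,

$$u_j^k=-2\quad\Longrightarrow\quad\mu_j^k\le\frac1{4\rho_k}\le\frac M4 . \tag{15}$$

So an iteration of type (II) leaves a multiplier that is at most $M/4$. Since $h<2$, an iteration that starts with such a multiplier ends with $\min_i\mu_i^k<M/2$, and is therefore of type (II). This proves (a). It also shows that all iterations after one of type (II) are of type (II).

For (b), we may thus assume that the first iteration is of type (I). Then $-2<u_i^1<2$ by (15) and Lemma 2.1, and exact stationarity gives $\mu_1^1=\mu_2^1=M$. Each penalty term in the second subproblem is

$$P(u_i)=Mu_i+\sqrt{M^2u_i^2+\rho_2^{-2}}-\rho_2^{-1},\qquad\text{and}\qquad Mu_i\le P(u_i)\le2M(u_i)_+ .$$

It follows that $\mathcal L\ge0$ at every point with $w=0$. At $u=(2,-2)$ and $w=(1,0)$ we have $F=-25/2$, so $\mathcal L\le-25M/2+4M<0$. Therefore $w^2\ne0$, and the second iteration is of type (II). □

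The parameters selected for the experiments in [5] are initial multipliers equal to $100$ and $\rho_1=10^{-2}$. With these values, Theorem 3.6 applies to $Q(2,2,400)$. Notice that a lower safeguard does not repair the method either. If each multiplier is raised to at least $\mu_{\min}$ before it enters the next subproblem, the proof of (a) is unchanged as long as $M\ge4\mu_{\min}$.

## 4 Conclusions

Non-safeguarded augmented Lagrangian methods share one convergence theorem when their primal sequence is assumed to converge [5]. Without that assumption, they differ even on quadratic programs with a unique, nondegenerate KKT point. On problems with convex constraints and a Slater point, the PHR method always meets the stopping test. The exponential, log-sigmoid and hyperbolic methods may stay away from the feasible set forever. This agrees with the ranking observed in [3, 5], although we do not claim that it causes the differences measured there.

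Smoothness and multiplicative updates are not in themselves the obstacle. Within class (3), the deciding property is the balance (1) between the recovery and the decay of a multiplier. When it holds, strong quasinormality at the limit points suffices, even for nonconvex constraints, and no safeguard is needed. The analytic function (12) is an example. We have not tested it numerically, and our positive results allow the penalty parameter to tend to infinity.

The classification concerns the classes (3)–(5), a single penalty parameter, and the rule in Step 3. It does not cover updates of the form $\mu\,h(\rho t/\mu)$ or separate penalty parameters for the constraints. Lemma 2.1 applies to these variants as well, so the problems $Q(p,R,M)$ may help to find their exact convergence conditions.
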